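\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,times}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Compatible Correlation Matrices for Bounded Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
All $d\times d$ correlation matrices can be realized with uniform margins if $d\le 9$, and with normal margins for every $d$. We study how dispersed a bounded margin with this property can be. Let $k\ge2$ and $d=k(k+3)/2$. Among the centered distributions on $[-1,1]$ that realize all $d\times d$ correlation matrices, we show that the margin of the uniform distribution on the unit sphere in $\R^k$ is the largest in convex order and has asymptotically the heaviest tails. For $d=9$, the extremal margin is the uniform one. It follows that a normal distribution truncated to $[-L,L]$ cannot realize all correlation matrices in dimension $14$ or higher, however large $L$ is. For every $d$, we also construct a bounded margin that realizes all $d\times d$ correlation matrices but is not a margin of any spherical distribution in two or more dimensions.
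\end{abstract}

\section{Introduction}

\subsection{Origin of the problem}

A Spearman's rho matrix is the linear correlation matrix of a random vector with uniform margins. \cite{EMS02} asked whether every correlation matrix has this form. The first counter-example, in dimension $12$, is due to \cite{WWW19}. They chose twelve directions in $\R^4$ such that the corresponding projections of a random vector $V$ determine $\E\|V\|^2$ and $\E\|V\|^4$. For uniform projections, these two values violate
\begin{equation}\label{eq:www}
(\E\|V\|^2)^2\le \E\|V\|^4 .
\end{equation}

Call a distribution $F$ \emph{$d$-universal} if every $d\times d$ correlation matrix belongs to a random vector whose margins all equal $F$. The argument above shows that no distribution with kurtosis below $2$ is $12$-universal. It gives no information on, say, a normal distribution truncated at ten standard deviations. Since the normal distribution is $d$-universal for every $d$, one might expect such a truncation to be harmless until $d$ is very large. This leads to the question of \emph{how far the negative answer extends over the class of all bounded margins}.

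We give a sharp bound in the dimensions $d=k(k+3)/2$, $k\ge 2$, that is, $d=5,9,14,20,\dots$. Theorem \ref{th:main} states that every centered $d$-universal distribution on $[-1,1]$ is dominated in convex order by the margin of the uniform distribution on the unit sphere in $\R^k$, and has mass $O(s^{(k-1)/2})$ within distance $s$ of the endpoints. The spherical margin is itself $d$-universal, so neither conclusion can be improved.

In particular, the expectation about truncated normal distributions is false. A bounded margin whose density stays away from zero near an endpoint is not $14$-universal, whatever its shape elsewhere. For symmetric margins, including the uniform one, the counter-examples can have all entries arbitrarily close to $1$ (Proposition \ref{prop:14}).

The proof uses $k(k+3)/2$ directions that collapse to a single direction at several different speeds. In the limit, they allow us to apply an inequality of the type \eqref{eq:www} \emph{conditionally} on one coordinate of $V$.

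\subsection{Known results and related work}

\cite{DL15} proved that the uniform distribution is $9$-universal and that the arcsine distribution is $5$-universal. They combined spherical distributions with the rank bound of \cite{Y85} and \cite{GPW90} for extreme correlation matrices. Following \cite{WWW19}, \cite{WZ26} showed that the uniform distribution is not $10$-universal, which completes the answer for Spearman's rho. Independently, \cite{P26} treated dimension $11$, and he also showed that the arcsine distribution is not $6$-universal. These counter-examples all rely on the small fourth moment of the margin.

General margins appear in \cite{HK19}, who studied the compatibility of rank correlations computed from other scores, such as normal scores. We are not aware of an earlier sharp restriction on the dispersion or the tails of a general $d$-universal margin.

The bounds in Theorem \ref{th:main} would be easy if universality in dimension $k(k+3)/2$ forced $F$ to be a margin of a spherical distribution on $\R^k$. Theorem \ref{th:nonsph} shows that universality in a fixed dimension never forces this, even for spherical distributions on $\R^2$.

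\section{Compatibility for a given margin}

Throughout, $F$ is a distribution with mean $0$ and variance $\sigma^2\in(0,\infty)$. Let $\mathcal P_d$ be the set of $d\times d$ correlation matrices, and let $\mathcal S_d(F)$ consist of those belonging to random vectors with all margins $F$. Thus $F$ is $d$-universal if $\mathcal S_d(F)=\mathcal P_d$. We write $\mathcal A_{d,k}$ for the set of $d\times k$ matrices whose rows are unit vectors.

The set $\mathcal S_d(F)$ is convex, as one sees by mixing, and it does not change when $F$ is rescaled. If $F$ is $d$-universal for some $d\ge2$, then $F$ is symmetric, because the correlation $-1$ is attained.

The first lemma is Theorem 2.2 of \cite{WWW19} for a general margin; see also Lemma 2.1 of \cite{P26}.

\begin{lemma}\label{lem:V}
Let $A\in\mathcal A_{d,k}$. Then $AA^\top\in\mathcal S_d(F)$ if and only if there is a random vector $V$ in $\R^k$, with mean $0$ and covariance matrix $\sigma^2I_k$, such that all margins of $AV$ are $F$.
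\end{lemma}

\begin{proof}
The ``if'' part is clear. Conversely, let $Y$ have margins $F$ and covariance matrix $\sigma^2AA^\top$. Then $Y$ lies in the column space of $A$ almost surely. Take $V=A^+Y+\sigma(I_k-A^+A)N$, where $A^+$ is the Moore--Penrose inverse and $N$ is an independent standard normal vector. Then $AV=Y$, and $V$ has the required mean and covariance.
\end{proof}

Put $d_k=k(k+3)/2$. The next lemma is the argument of \cite{DL15}, written for general $k$.

\begin{lemma}\label{lem:sph}
If $F$ is a margin of a spherical distribution on $\R^k$, then $F$ is $d_k$-universal.
\end{lemma}

\begin{proof}
The rank $r$ of an extreme point of $\mathcal P_d$ satisfies $r(r+1)/2\le d$ \citep{Y85,GPW90}. For $d=d_k$ this gives $r\le k$, so each extreme point equals $AA^\top$ for some $A\in\mathcal A_{d,k}$. Apply Lemma \ref{lem:V} with a spherical $V$, and use the convexity of $\mathcal S_d(F)$.
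\end{proof}

For $k\ge2$, let $Z_k$ be the first coordinate of a uniform point on the unit sphere in $\R^k$, and let $B_k$ be its distribution. It has variance $1/k$ and density $c_k(1-x^2)^{(k-3)/2}$ on $(-1,1)$, where $c_k$ is a normalizing constant. For instance, $B_2$ is the arcsine distribution and $B_3=\mathrm U[-1,1]$. By Lemma \ref{lem:sph}, $B_k$ is $d_k$-universal.

Our main result says that $B_k$ is extremal. Its hypothesis involves only matrices close to the all-ones matrix.

\begin{theorem}\label{th:main}
Let $k\ge2$ and $d\ge d_k$, let $F$ be a symmetric distribution on $[-1,1]$, and let $X\sim F$. Suppose that, for some $\eta>0$, the set $\mathcal S_d(F)$ contains every matrix in $\mathcal P_d$ that has rank at most $k$ and all entries larger than $1-\eta$. Then the following statements hold.
\begin{enumerate}[(a)]
\item For every $x\in(0,1)$,
\[
\E[X\id_{\{X>x\}}]\le \E[Z_k\id_{\{Z_k>x\}}]=\frac{c_k}{k-1}(1-x^2)^{(k-1)/2}.
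\]
In particular, $\p(X>x)\le \p(Z_k>x)/x$.
\item $\E\psi(X)\le\E\psi(Z_k)$ for every convex function $\psi:\R\to\R$.
\item $\sigma^2\le1/k$, with equality only if $F=B_k$.
\end{enumerate}
\end{theorem}

Every centered $d$-universal distribution on $[-1,1]$ satisfies the hypothesis. For $d=d_k$, the distribution $B_k$ gives equality in (b), in (c), and in the displayed inequality of (a).

\section{The bound for dimension $k(k+3)/2$ or higher}

In this section $n=k-1$, and ``smooth'' means infinitely differentiable. We first specify the matrices to which the hypothesis will be applied. The starting point is the square of the discrete Laplacian on a regular simplex. Nodes formed from the vertices and edge midpoints of a simplex are classical in cubature \citep{M81}. Here they are slightly displaced in a new coordinate, and a second layer of nodes is added.

\begin{example}\label{ex:points}
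Let $H=\{x\in\R^n:x_1+\dots+x_n=0\}$, and let $v_1,\dots,v_n$ be the orthogonal projections of the standard basis vectors onto $H$. Then $\sum_i v_i=0$, and $v_i\cdot x=x_i$ for $x\in H$. We identify $\R^k$ with $\R\times H\times\R$. Put
\[
\theta=\frac{2(1+\sqrt{n+2})}{n+1},\qquad\text{so that}\qquad 2(\theta-1)^2+(n-1)\theta^2=6 .
\]
Consider the following list of positions $p\in H$, heights $h$ and weights $u$:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|c}
p & h & u\\ \hline
0 & 0 & n^2\\
v_i\quad(1\le i\le n) & h_1=(\theta-1)/n & -2n\\
2v_i\quad(1\le i\le n) & h_2=((3-n)\theta-2)/n & 1\\
v_i+v_j\quad(1\le i<j\le n) & h_3=(3\theta-2)/n & 2
\end{array}
\]
A sum without an index runs over this list. For $x\in H$, we have $\sum_{i<j}(x_i+x_j)^2=(n-2)\|x\|^2$, and substitution gives
\begin{equation}\label{eq:ids}
\begin{aligned}
\sum uh&=-2n^2h_1+nh_2+n(n-1)h_3=0,\qquad \sum uh\,p=0,\\
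\sum uh\,(p\cdot x)^2&=\bigl(-2nh_1+4h_2+2(n-2)h_3\bigr)\|x\|^2=-2\|x\|^2,\\
\sum uh^2&=2(\theta-1)^2+(n-1)\theta^2=6.
\end{aligned}
\end{equation}

For $\delta\in(0,1]$, let $\mathcal N_\delta$ be the family of points in $H\times\R$ consisting of the points $(\delta p,\delta^2h)$ from the list, together with
\[
b_*=(0,1)\qquad\text{and}\qquad (2\delta v_i,\,1+12\delta^2/n),\quad i=1,\dots,n .
\]
Counted with multiplicity, there are $\binom n2+3n+2=d_k$ points. For $t\in(0,1]$, let $R_{t,\delta}\in\mathcal P_{d_k}$ be the Gram matrix of the unit vectors
\[
\frac{(1,tb)}{\sqrt{1+t^2\|b\|^2}}\in\R^k,\qquad b\in\mathcal N_\delta .
\]
Its rank is at most $k$. As $t\to0$, its entries tend to $1$ uniformly in $\delta$.
\end{example}

The values of a smooth function $g$ on $\mathcal N_\delta$ approximate several of its derivatives. Write $\Delta_H$ for the Laplacian on $H$, which is zero if $n=1$, and $\partial$ for the derivative in the last coordinate of $H\times\R$. Define
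\begin{align*}
\Lambda_1^\delta g&=\delta^{-2}\sum_i\bigl[g(\delta v_i,\delta^2h_1)-g(0)\bigr],\\
\Lambda_2^\delta g&=\delta^{-2}\sum_i\bigl[g(2\delta v_i,\delta^2h_2)-g(0)\bigr],\\
\Lambda_3^\delta g&=\tfrac12\delta^{-2}\sum_i\bigl[g(2\delta v_i,1+12\delta^2/n)-g(b_*)\bigr],\\
\Lambda_4^\delta g&=\delta^{-4}\sum u\,g(\delta p,\delta^2h).
\end{align*}
We shall also need the two functionals
\begin{align*}
Dg&=\tfrac12\Delta_Hg(0)+\int_0^1(1-s)\,\partial^2g(sb_*)\dd s,\\
Tg&=\tfrac14\Delta_H^2g(0)+\int_0^1(1-s)\,\Delta_H\partial^2g(sb_*)\dd s
+\int_0^13s(1-s)^2\,\partial^4g(sb_*)\dd s .
\end{align*}

\begin{lemma}\label{lem:limits}
As $\delta\to0$, each $\Lambda_j^\delta g$ converges to a limit $\Lambda_jg$. The convergence is uniform over any family of functions $g$ whose derivatives of each order are uniformly bounded on compact sets. Moreover, $Dg$ and $Tg-\Lambda_4g$ are linear combinations of $\Lambda_1g$, $\Lambda_2g$, $\Lambda_3g$, $g(0)$ and $g(b_*)$, with coefficients depending only on $n$.
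\end{lemma}

\begin{proof}
Since $\sum_iv_i=0$ and $\sum_iv_iv_i^\top$ is the identity on $H$, Taylor's formula gives
\begin{gather*}
\Lambda_1g=\tfrac12\Delta_Hg(0)+(\theta-1)\partial g(0),\qquad
\Lambda_2g=2\Delta_Hg(0)+((3-n)\theta-2)\partial g(0),\\
\Lambda_3g=\Delta_Hg(b_*)+6\partial g(b_*).
\end{gather*}
For the fourth functional, expand in the last coordinate:
\[
\Lambda_4^\delta g=\delta^{-4}\sum u\,g(\delta p,0)+\delta^{-2}\sum uh\,\partial g(\delta p,0)
+\tfrac12\sum uh^2\,\partial^2g(\delta p,0)+O(\delta^2).
\]
The first term is the square of the operator $g\mapsto\delta^{-2}\sum_i[g(\cdot+(\delta v_i,0))-g]$, applied to $g$ and evaluated at $0$. It therefore tends to $\frac14\Delta_H^2g(0)$. Using \eqref{eq:ids} for the other two terms, we get
\[
\Lambda_4g=\tfrac14\Delta_H^2g(0)-\Delta_H\partial g(0)+3\partial^2g(0).
\]
All errors are Taylor remainders, which gives the uniformity.

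Next, $\Lambda_2g-4\Lambda_1g=-2\sqrt{n+2}\,\partial g(0)$. Hence $\partial g(0)$ and $\Delta_Hg(0)$ are linear combinations of $\Lambda_1g$ and $\Lambda_2g$. For smooth $\psi$, integration by parts gives
\begin{align*}
\int_0^1(1-s)\psi''(s)\dd s&=\psi(1)-\psi(0)-\psi'(0),\\
\int_0^13s(1-s)^2\psi^{(4)}(s)\dd s&=3\psi''(0)+12\psi'(0)+18\psi(0)+6\psi'(1)-18\psi(1).
\end{align*}
Therefore
\begin{align*}
Dg&=\tfrac12\Delta_Hg(0)+g(b_*)-g(0)-\partial g(0),\\
Tg&=\Lambda_4g+\Lambda_3g-\Delta_Hg(0)+12\partial g(0)+18g(0)-18g(b_*).\qedhere
\end{align*}
\end{proof}

The next proposition takes the place of the two moment identities of \cite{WWW19}. Because it allows a test function, it controls conditional moments.

\begin{proposition}\label{prop:key}
Under the hypothesis of Theorem \ref{th:main}, there is a random vector $(X,W)$ in $\R\times\R^n$, with $X\sim F$ and $\E\|W\|^4<\infty$, such that
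\begin{equation}\label{eq:second}
\E\bigl[\varphi''(X)\|W\|^2\bigr]=n\,\E[X\varphi'(X)]
\end{equation}
for every smooth $\varphi:\R\to\R$, and
\begin{equation}\label{eq:fourth}
\E\bigl[\varphi^{(4)}(X)\|W\|^4\bigr]\le n(n+2)\,\E\bigl[X^2\varphi''(X)-X\varphi'(X)\bigr]
\end{equation}
for every smooth $\varphi$ with $\varphi^{(4)}\ge0$.
\end{proposition}

\begin{proof}
We first let $\delta\to0$ with $t$ fixed, and then let $t\to0$.

\medskip\noindent\underline{Step 1: bounds that are uniform in $\delta$.}
Fix $t$ so small that all entries of $R_{t,\delta}$ exceed $1-\eta$ for every $\delta\in(0,1]$. Then $R_{t,\delta}\in\mathcal S_{d_k}(F)$; if $d>d_k$, repeat one of the unit vectors before applying the hypothesis. Let $V=(X,U/t,Y/t)$ be given by Lemma \ref{lem:V}, where $U\in H$ and $Y\in\R$. Then $\E\|U\|^2\le n$, and
\begin{equation}\label{eq:law}
\frac{X+b\cdot(U,Y)}{\sqrt{1+t^2\|b\|^2}}\sim F,\qquad b\in\mathcal N_\delta .
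\end{equation}
The point $b=0$ gives $X\sim F$, and $b=b_*$ gives $|Y|\le3$. The points $(\delta v_i,\delta^2h_1)$ then show that $\delta\|U\|$ is bounded by a constant depending only on $n$. Consequently, all arguments of $\varphi$ in the expansions below lie in a fixed compact interval. The implied constants depend only on $\varphi$ and $n$.

For smooth $\varphi$, define a random function $g$ and deterministic functions $G$ and $G_t$ on $H\times\R$ by
\[
g(b)=\varphi(X+b\cdot(U,Y)),\qquad G(b)=\E\varphi\bigl(\sqrt{1+\|b\|^2}\,X\bigr),\qquad G_t(b)=G(tb).
\]
The function $G$ is smooth and depends only on $F$ and $\varphi$. By \eqref{eq:law}, $\E g=G_t$ on $\mathcal N_\delta$. Hence
\begin{equation}\label{eq:match}
\E[\Lambda_j^\delta g]=\Lambda_j^\delta G_t,\qquad j=1,2,3,4.
\end{equation}

Since $\sum_iU_i=0$ and $|Y|\le 3$, Taylor's formula gives
\begin{equation}\label{eq:low}
\Lambda_j^\delta g=O(1+\|U\|^2),\qquad j=1,2,3.
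\end{equation}
Define the random operator $L\varphi(x)=\sum_i[\varphi(x+\delta U_i)-\varphi(x)]$. Expanding in $\delta^2hY$, and using $\sum uh=0$ and $\sum uh\,p=0$, we obtain
\begin{equation}\label{eq:high}
\begin{aligned}
\Lambda_4^\delta g&=\delta^{-4}L^2\varphi(X)+\delta^{-2}Y\sum uh\,\varphi'(X+\delta p\cdot U)+O(1)\\
&=\delta^{-4}L^2\varphi(X)+O(1+\|U\|^2).
\end{aligned}
\end{equation}
By Jensen's inequality, $L$ maps convex functions to nonnegative functions. If $\varphi^{(4)}\ge0$, then $(L\varphi)''=L\varphi''\ge0$, and so $L^2\varphi\ge0$.

For $\varphi(x)=x^4$ we have $L^2\varphi=6\delta^4\|U\|^4$. Since $\Lambda_4^\delta G_t$ converges, \eqref{eq:match} and \eqref{eq:high} show that $\E\|U\|^4$ stays bounded as $\delta\to0$. In particular, the variables $\|U\|^2$ are uniformly integrable.

\medskip\noindent\underline{Step 2: the limit $\delta\to0$.}
By tightness and Skorokhod's representation theorem, we may assume that $(X,U,Y)$ converges almost surely along a sequence $\delta\to0$. From now on, $(X,U,Y)$ and $g$ refer to the limit. We still have $X\sim F$, $|Y|\le3$ and $\E\|U\|^4<\infty$.

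Bounded convergence gives $\E g(0)=G_t(0)$ and $\E g(b_*)=G_t(b_*)$. Lemma \ref{lem:limits}, the bound \eqref{eq:low} and uniform integrability give $\E[\Lambda_jg]=\Lambda_jG_t$ for $j=1,2,3$. If $\varphi^{(4)}\ge0$, then \eqref{eq:high} provides a uniformly integrable lower bound, and Fatou's lemma gives $\E[\Lambda_4g]\le\Lambda_4G_t$. By the last assertion of Lemma \ref{lem:limits},
\begin{equation}\label{eq:DT}
\E[Dg]=DG_t\ \text{ for all smooth }\varphi,\qquad \E[Tg]\le TG_t\ \text{ if }\varphi^{(4)}\ge0 .
\end{equation}

\medskip\noindent\underline{Step 3: the limit $t\to0$.}
Put $W_t=(U,Y)/t$. The random variables in \eqref{eq:DT} are
\begin{align*}
Dg&=\tfrac12\|U\|^2\varphi''(X)+Y^2\int_0^1(1-s)\varphi''(X+sY)\dd s,\\
Tg&=\tfrac14\|U\|^4\varphi^{(4)}(X)
+\int_0^1\bigl[(1-s)\|U\|^2Y^2+3s(1-s)^2Y^4\bigr]\varphi^{(4)}(X+sY)\dd s .
\end{align*}
The kernels $1-s$ and $3s(1-s)^2$ have integrals $1/2$ and $1/4$. With $\Delta=\Delta_H+\partial^2$, it follows that
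\[
t^{-2}DG_t\to\tfrac12\Delta G(0),\qquad t^{-4}TG_t\to\tfrac14\Delta^2G(0).
\]

For $\varphi(x)=x^4$ we have $Tg=6t^4\|W_t\|^4$. By \eqref{eq:DT}, $\E\|W_t\|^4$ stays bounded as $t\to0$. As in Step 2, we may assume that $(X,W_t)$ converges almost surely along a sequence $t\to0$, and we denote the limit by $(X,W)$. Then $\E\|W\|^4<\infty$ and $Y\to0$, so that
\[
t^{-2}Dg\to\tfrac12\varphi''(X)\|W\|^2,\qquad t^{-4}Tg\to\tfrac14\varphi^{(4)}(X)\|W\|^4 .
\]
The first sequence is $O(\|W_t\|^2)$, and hence uniformly integrable. The second is nonnegative if $\varphi^{(4)}\ge0$. Thus \eqref{eq:DT} and Fatou's lemma show that the left-hand side of \eqref{eq:second} equals $\Delta G(0)$, and that the left-hand side of \eqref{eq:fourth} is at most $\Delta^2G(0)$. Finally,
\[
G(b)=\E\varphi(X)+\tfrac12\|b\|^2\,\E[X\varphi'(X)]
+\tfrac18\|b\|^4\,\E[X^2\varphi''(X)-X\varphi'(X)]+O(\|b\|^6).
\]
Since $H\times\R$ has dimension $n$, we have $\Delta\|b\|^2=2n$ and $\Delta^2\|b\|^4=8n(n+2)$. This proves \eqref{eq:second} and \eqref{eq:fourth}.
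\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Take $(X,W)$ from Proposition \ref{prop:key}. Let $m$ be a nonnegative Borel function with $m(X)=\E[\|W\|^2\mid X]$, and let $f$ be the density of the absolutely continuous part of $F$. Define
\[
K_1(x)=\E[X\id_{\{X>x\}}],\qquad K_2(x)=\int_x^\infty sK_1(s)\dd s .
\]
By symmetry, both functions vanish outside $[-1,1]$. For smooth $\psi$, Fubini's theorem gives $\E[X\psi(X)]=\int\psi'K_1\dd x$, which is the zero-bias identity of \cite{GR97}. Hence
\[
\E[X\varphi'(X)]=\int\varphi''K_1\dd x,\qquad
\E[X^2\varphi''(X)-X\varphi'(X)]=\int x\varphi'''K_1\dd x=\int\varphi^{(4)}K_2\dd x .
\]

The conditional version of \eqref{eq:www} is $m(X)^2\le\E[\|W\|^4\mid X]$. Therefore \eqref{eq:second} and \eqref{eq:fourth} give the relations between measures
\[
m\dd F=nK_1\dd x,\qquad m^2\dd F\le n(n+2)K_2\dd x .
\]
In particular, Lebesgue almost everywhere,
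\begin{equation}\label{eq:pointwise}
mf=nK_1,\qquad mK_1\le(n+2)K_2 .
\end{equation}

Let $\beta\in(0,1]$ be the right endpoint of the support of $F$. On $(0,\beta)$, the function $K_1$ is positive and non-increasing, and $\mathrm dK_1=-x\dd F$. Put $q=K_2/K_1$ on this interval. Then $0\le q(x)\le\int_x^\beta s\dd s$, so $q(x)\to0$ as $x\uparrow\beta$. By \eqref{eq:pointwise}, $qf/K_1\ge n/(n+2)$ almost everywhere. The Stieltjes measure of the non-decreasing function $1/K_1$ dominates its absolutely continuous part, which is $xfK_1^{-2}\dd x$. Since $K_2$ is continuous, the product rule gives
\[
\mathrm dq=-x\dd x+K_2\dd(1/K_1)\ge\Bigl(-x+\frac{xqf}{K_1}\Bigr)\dd x\ge-\frac{2x}{n+2}\dd x .
\]
Integrating over $(x,\beta)$, we obtain $(n+2)q(x)\le\beta^2-x^2\le1-x^2$. Using \eqref{eq:pointwise} again, we get $m(x)\le 1-x^2$, and hence
\begin{equation}\label{eq:density}
f(x)\ge\frac{nK_1(x)}{1-x^2}
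\end{equation}
for almost every $x\in(0,\beta)$. The inequality \eqref{eq:density} also holds on $[\beta,1)$, where $K_1=0$.

Let $K^*(x)=\E[Z_k\id_{\{Z_k>x\}}]$. On $[0,1]$ it equals $c_k(1-x^2)^{n/2}/n$. By \eqref{eq:density}, $\mathrm dK_1\le-nx(1-x^2)^{-1}K_1\dd x$ on $(0,1)$. Thus the right-continuous function $r=K_1/K^*$ is non-increasing on $[0,1)$, and $K_1\le r(0)K^*$ on $[0,\infty)$. Since $\int_x^\infty xs^{-2}\dd s=1$ for $x>0$, Fubini's theorem gives
\[
\frac12\ge\p(X>0)=\int_0^\infty\frac{K_1(0)-K_1(s)}{s^2}\dd s
\ge r(0)\int_0^\infty\frac{K^*(0)-K^*(s)}{s^2}\dd s=\frac{r(0)}2 .
\]
Hence $r(0)\le1$ and $K_1\le K^*$ on $[0,\infty)$. Together with $x\p(X>x)\le K_1(x)$ and $K^*(x)\le\p(Z_k>x)$, this proves (a).

For $c>0$,
\[
\E(X-c)_+=c\int_c^\infty\frac{K_1(s)}{s^2}\dd s\le c\int_c^\infty\frac{K^*(s)}{s^2}\dd s=\E(Z_k-c)_+ .
\]
By symmetry and continuity, $\E(X-c)_+\le\E(Z_k-c)_+$ for all real $c$. As the two means are equal, this is equivalent to (b).

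Finally, $\sigma^2=2\int_0^1K_1\dd x\le2\int_0^1K^*\dd x=1/k$. Equality forces $K_1=K^*$ on $[0,\infty)$, by right-continuity. In that case $F$ and $B_k$ agree on $(0,1]$, and by symmetry they agree everywhere. This proves (c).
\end{proof}

The case $k=4$ gives a negative answer that depends only on the behavior of the margin near its endpoint.

\begin{proposition}\label{prop:14}
Let $F$ be symmetric with bounded support and right endpoint $\beta$. Suppose that $X\sim F$ satisfies
\begin{equation}\label{eq:edge}
\limsup_{s\downarrow0}s^{-3/2}\,\p(X>\beta-s)=\infty .
\end{equation}
Then, for every $d\ge14$ and $\eta>0$, there is a matrix in $\mathcal P_d\setminus\mathcal S_d(F)$ that has rank at most $4$ and all entries larger than $1-\eta$.
\end{proposition}

\begin{proof}
Rescale so that $\beta=1$. If there were no such matrix, Theorem \ref{th:main}(a) with $k=4$ would give $\p(X>1-s)=O(s^{3/2})$, contrary to \eqref{eq:edge}.
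\end{proof}

Condition \eqref{eq:edge} holds whenever $F$ has a density bounded away from zero on some interval $(\beta-s,\beta)$. This covers the standard normal distribution conditioned on $[-L,L]$, for every $L>0$. It also covers the uniform distribution. Thus, for $d\ge14$, every neighborhood of the all-ones matrix contains a correlation matrix that is not a Spearman's rho matrix.

\section{A positive answer without spherical symmetry}

By Khintchine's theorem, a symmetric unimodal distribution is a scale mixture of $\mathrm U[-1,1]$. It is therefore a margin of a spherical distribution on $\R^3$, and its $9$-universality is another instance of Lemma \ref{lem:sph}. We now show that this lemma has no converse in any dimension. The proof adapts a standard device from tomography, in which a product of convolution operators annihilates finitely many projections.

\begin{theorem}\label{th:nonsph}
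For every $d\ge2$, there is a $d$-universal distribution with a smooth symmetric density, supported in $[-1,1]$, that is not a margin of any spherical distribution on $\R^k$, $k\ge2$. In particular, it is not unimodal.
\end{theorem}

\begin{proof}
By rescaling, it suffices to find such a density with compact support. Let $p_0$ be a smooth, compactly supported, spherical probability density on $\R^d$ with $p_0\ge c>0$ on the ball of radius $d+1$. Let $f_0$ be the density of its margins. We write $\hat\mu(\xi)=\int e^{\mathrm i\xi\cdot x}\mu(\mathrm dx)$ for the Fourier transform.

\medskip\noindent\underline{Step 1: perturbations that preserve universality.}
Let $\gamma$ be a smooth even real function supported in $[-1,1]$, with $\int\gamma\dd x=\int x^2\gamma\dd x=0$. We claim that $f_0+\gamma$ is a $d$-universal density whenever $\|\hat\gamma\|_{L^1}$ is below a positive constant that does not depend on $\gamma$.

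The function $\hat\gamma$ is even, entire of exponential type at most $1$, and rapidly decreasing on $\R$. By the Paley--Wiener theorem, there is a smooth real function $w$, supported in the unit ball of $\R^d$, with $\hat w(\xi)=\hat\gamma(\|\xi\|)$. Fix a smooth spherical probability density $\kappa$ supported in the unit ball of $\R^{d-1}$.

Given $R\in\mathcal P_d$, write $R=AA^\top$, where $A\in\mathcal A_{d,d}$ has rows $a_1,\dots,a_d$. Let $\kappa_i$ be the probability measure with density $\kappa$ on the hyperplane $a_i^\perp$, and let $\delta_0$ be the unit mass at $0$. Define
\[
w_A=w-w*(\delta_0-\kappa_1)*\dots*(\delta_0-\kappa_d).
\]
This function is supported in the ball of radius $d+1$. Since $\hat\kappa_i=1$ on the line $\R a_i$, we have $\hat w_A(sa_i)=\hat\gamma(s)$ for $s\in\R$. Thus the projection of $w_A$ in each direction $a_i$ is $\gamma$. Also $\hat w_A(\xi)=O(\|\xi\|^4)$ near $0$, so all moments of $w_A$ of order at most $2$ vanish.

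The integral of $|\hat\kappa_i|$ over the sphere $\|\xi\|=s$, with respect to surface measure, is bounded uniformly in $s$ and $a_i$. To see this, let $\xi'$ be the projection of $\xi$ onto $a_i^\perp$, so that $\hat\kappa_i(\xi)=\hat\kappa(\xi')$. The two caps where $\|\xi'\|\le s/2$ contribute at most $(4/\sqrt3)\|\hat\kappa\|_{L^1}$. The rest of the sphere has area $O(s^{d-1})$, and there $|\hat\kappa(\xi')|=O((1+s)^{1-d})$. Expanding the convolution product, and using Fourier inversion in polar coordinates, we get
\[
\|w_A\|_\infty\le2^d\max_i\|w*\kappa_i\|_\infty\le C\|\hat\gamma\|_{L^1},
\]
where $C$ depends on neither $A$ nor $\gamma$.

If $\|\hat\gamma\|_{L^1}\le c/C$, then $p_0+w_A$ is a probability density. It has the same mean and covariance matrix as $p_0$, and its projections in the directions $a_i$ all have density $f_0+\gamma$. The claim follows from Lemma \ref{lem:V}.

\medskip\noindent\underline{Step 2: choice of the perturbation.}
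Let $\chi$ be a smooth even probability density supported in $[-1,1]$. For $\epsilon>0$ and $\omega\ge1$, put $\gamma_\omega(x)=\epsilon\omega^{-4}(\chi(x)\cos\omega x)^{(4)}$. Then
\[
\hat\gamma_\omega(s)=\frac\epsilon2\Bigl(\frac s\omega\Bigr)^4\bigl(\hat\chi(s-\omega)+\hat\chi(s+\omega)\bigr),
\]
so $\|\hat\gamma_\omega\|_{L^1}=O(\epsilon)$ uniformly in $\omega$. By Step 1, we can fix $\epsilon$ so that $f_\omega=f_0+\gamma_\omega$ is $d$-universal for all $\omega\ge1$. These densities have a common upper bound $M$, and $\hat f_\omega(\omega)\to\epsilon/2$ as $\omega\to\infty$.

Suppose that $f_\omega$ is the marginal density of a spherical vector $Z$ in $\R^2$. Then $\hat f_\omega(\omega)=\E J_0(\omega\|Z\|)$, where $J_0$ is the Bessel function of order $0$. Since $\p(\|Z\|\le\omega^{-1/2})\le2M\omega^{-1/2}$, we obtain
\[
|\hat f_\omega(\omega)|\le2M\omega^{-1/2}+\sup_{s\ge\sqrt\omega}|J_0(s)| .
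\]
The right-hand side tends to $0$, so this is impossible for large $\omega$. The cases $k>2$ follow, because the first two coordinates of a spherical vector form a spherical vector.
\end{proof}

\section{Discussion}

Theorem \ref{th:main} identifies the extremal margin when $d=d_k$. For $d_k<d<d_{k+1}$, it shows together with Lemma \ref{lem:sph} that the supremum of the variances of centered $d$-universal distributions on $[-1,1]$ lies between $1/(k+1)$ and $1/k$. This supremum is therefore asymptotic to $(2d)^{-1/2}$. Equivalently, the support of a $d$-universal margin must extend at least $(1+o(1))(2d)^{1/4}$ standard deviations from its mean, and this is attained. We have not determined the exact supremum in the intermediate dimensions.

A normal distribution truncated to $[-L,L]$ is symmetric and unimodal, and hence $9$-universal. By Proposition \ref{prop:14}, the first dimension in which it fails lies between $10$ and $14$ for every $L$. We do not know its exact value. Similarly, we do not know whether the all-ones matrix is a limit of correlation matrices that are not Spearman's rho matrices when $10\le d\le13$.

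The proof of Proposition \ref{prop:key} uses the compatibility of $R_{t,\delta}$ only along sequences of parameters. It thus locates the counter-examples in Proposition \ref{prop:14}: with $k=4$, for every sufficiently small $t$, the matrix $R_{t,\delta}$ lies outside $\mathcal S_{14}(F)$ for all $\delta$ that are small enough in terms of $t$ and $F$. The argument relies on compactness and does not provide numerical values for these parameters.

\end{document}
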